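\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\com}{com}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sg}{Sg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\bm{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sparse Approximation in Semigroups with a Common Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

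\begin{document}
\maketitle

\begin{abstract}
We ask how well $k$ columns of an integer $m\times n$ matrix $\bA$, chosen once, can approximate all right-hand sides $\bb$ for which $\bA\bx=\bb$ has a non-negative integer solution. For one row with smallest entry $a_1>0$, the worst-case error is of order $a_1/k$. If each $\bb$ may use $j$ further columns of its own, the error is $a_1/(2^jk)$ up to a factor polynomial in $j$. For $m\geq2$, suppose that a basis $\bB$ generates the cone of $\bA$, and let $\mu$ be the largest entry of $\bB^{-1}\bA$. For fixed $m$ and any fixed non-trivial accuracy, the number of columns required in the worst case is $\Theta((\mu+\ln|\det\bB|)^{m-1})$. The columns are selected by rounding a fractional stable matching in a hypergraph.
\end{abstract}

\section{Introduction}

A system $\bA\bx=\bb$, $\bx\in\Z^n_{\geq0}$, often has to be solved for many right-hand sides. Kuhlmann, Oertel and Weismantel \cite{KOW} showed, under assumptions recalled below, that every feasible $\bb$ is close to a non-negative integer combination of few columns. These columns depend on $\bb$. If a column stands for a package size that must be kept in stock, then the selection has to be made before $\bb$ is known. This leads to our question: is there one small set of columns that approximates all feasible right-hand sides? And how much is gained if a few columns may be added after $\bb$ is revealed?

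To state the problem, let $\bA=(\ba_1,\ldots,\ba_n)\in\Z^{m\times n}$ and $[n]:=\{1,\ldots,n\}$. For $I\subseteq[n]$, let $\Sg(I)$ be the set of non-negative integer combinations of the columns indexed by $I$. Given a norm on $\R^m$, define
\[
\com_{k,j}(\bA):=\min_{\substack{D\subseteq[n]\\|D|\leq k}}\ \sup_{\bb\in\Sg([n])}\ \min_{\substack{J\subseteq[n]\\|J|\leq j}}\ \dist\bigl(\bb,\Sg(D\cup J)\bigr).
\]
We call $D$ the \emph{common support}. The case $k=0$ is the parameter $\app_j(\bA)$ of \cite{KOW}. At the other extreme, $\com_k(\bA):=\com_{k,0}(\bA)$ is the least Hausdorff distance between the semigroup and a subsemigroup generated by at most $k$ columns.

For real coefficients and a pointed cone, the question has a short answer. The error is zero if $D$ meets every extreme ray and infinite otherwise. The extreme rays are just as necessary for $\com_k(\bA)$ to be finite. To isolate the effect of integrality, we adopt the setting of \cite{KOW}. We call $\bA$ \emph{simplicial} if $\bB:=(\ba_1,\ldots,\ba_m)$ is invertible and $\bB^{-1}\bA$ is non-negative, and we put
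\[
\|\bv\|_{P(\bB)}:=\|\bB^{-1}\bv\|_\infty,\qquad \mu:=\max_{i\in[n]}\|\ba_i\|_{P(\bB)},\qquad \Delta:=|\det\bB|.
\]
Errors are measured in this norm, except that results for $m=1$ are stated with the absolute value. The basis alone achieves an error of at most $1/2$, or $a_1/2$ when $m=1$.

\subsection{Related literature}

The closest work is \cite{KOW}. For lattices, and for columns that positively span $\R^m$, its bounds decay exponentially in $k$ and are attained by one submatrix for all $\bb$; see \cite[Theorem 1 and Corollary 1]{KOW}. For simplicial matrices the decay is exponential as well, but the support varies with $\bb$. For instance, $\app_k(\ba)\leq 2^{1-k}a_1$ when $m=1$ \cite[Theorem 3]{KOW}. We are not aware of earlier work on $\com_{k,j}$ for pointed cones and $k>0$.

For exact representations, both extremes have been studied. Bounds on the support for a single right-hand side are given in \cite{AADO,ADOO,ES}. For $m=1$ they are logarithmic in $a_1$. An exact common support is a generating set, and a numerical semigroup has at most $a_1$ minimal generators \cite{RG}. More generally, $m+(\mu+1)^{m-1}\Delta$ columns generate the semigroup of a simplicial matrix, because of two columns that differ by an integer multiple of $\ba_m$ only one is needed. Klein \cite{Klein} and Deng, Mao and Zhong \cite{DMZ} use the structure of lexicographically minimal solutions to solve one-row problems for all right-hand sides at once.

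Discarding columns in advance is a standard step in approximation schemes for knapsack problems \cite{Lawler}. Jansen and Kraft \cite{JK} keep $\mathcal O(\eps^{-1}\log^2(1/\eps))$ items, which serve all capacities up to a given one. Their error is relative to the optimal value for the largest capacity, whereas ours stays bounded as $\bb$ grows. Geometric grids, which we use for $m\geq2$, are familiar from approximate Pareto sets \cite{PY} and from counting vertices of integer hulls \cite{CHKM}.

Our main tool is the theorem of Aharoni and Fleiner \cite{AF} on fractional stable matchings, a consequence of Scarf's lemma \cite{Scarf}. We combine it with the exchange of subsums from \cite{ES,KOW}.

\subsection{Contributions}

We start with $m=1$. Theorem~\ref{thm:one} and Proposition~\ref{prop:one} show that
\[
\frac1{k+1}\leq\sup_{\ba}\frac{\com_k(\ba)}{a_1}\leq\frac{22}k
\qquad\text{and}\qquad
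\frac1{4(j+1)\,2^jk}\leq\sup_{\ba}\frac{\com_{k,j}(\ba)}{a_1}\leq\frac{300(j+1)^{3/2}}{2^jk}.
\]
Thus the exponential decay is lost when the support is fixed in advance, in contrast to the lattice case. Up to the polynomial factor in $j$, each column chosen after seeing $\bb$ is worth as much as doubling the common support. We also find the exact worst case of $\com_k(\ba)/a_1$ for $k=n-1$ and $k=2$; see Theorems~\ref{thm:drop} and~\ref{thm:two}.

For $m\geq2$, Theorem~\ref{thm:general} gives a common support of size
\[
\mathcal O_m\bigl(\eps^{-m^2}(\mu+\ln\Delta)^{m-1}\bigr)
\]
with error $\eps$. The linear dependence on $\Delta$ for exact generation therefore becomes polylogarithmic. For fixed $m$ and $\eps<1/2$, this is the correct order in both $\mu$ and $\Delta$; see Corollary~\ref{cor:order}. The exponent of $1/\eps$ has to be quadratic in $m$.

We do not determine the best constant between $1$ and $22$, the polynomial factor in $j$, or the exact exponent of $1/\eps$. Our results concern existence, and we make no claim about running times.

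\section{Common Supports: $m=1$}

In this section, $\ba\in\Z^n$ satisfies $0<a_1\leq\cdots\leq a_n$. We often use that a non-negative number within $\delta$ of $a_1\Z$ is also within $\delta$ of $a_1\Z_{\geq0}$. The first result concerns the deletion of one column.

\begin{theorem}\label{thm:drop}
For $n\geq2$, we have $\com_{n-1}(\ba)\leq a_1/n$.
\end{theorem}

\begin{proof}
For $i\geq2$, let $b_i$ be a non-negative multiple of $a_i$ whose distance $\delta_i$ to $\Sg([n]\setminus\{i\})$ is largest. It exists because these distances are integers not exceeding $a_1/2$. Deleting column $i$ causes an error of at most $\delta_i$. Set $b_1:=0$. Two of the numbers $b_1,\ldots,b_n$ are within $a_1/n$ of each other modulo $a_1$. Label them $b_l\leq b_i$ with $l\neq i$ and $i\geq2$. Then $b_i$ is within $a_1/n$ of $b_l+a_1\Z_{\geq0}$, so $\delta_i\leq a_1/n$.
\end{proof}

In \cite{KOW}, the bound for general $k$ follows by removing one column at a time. Here this gives $a_1\sum_{i=k+1}^n1/i$, which diverges with $n$. A better attempt splits the residues modulo $a_1$ into intervals and applies \cite[Theorem 3]{KOW} to the smallest semigroup element of each interval. This yields $\mathcal O(a_1\log k/k)$. The next theorem removes the logarithm and covers all $j$.

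\begin{theorem}\label{thm:one}
For all $k\geq1$ and $j\geq0$, we have
\[
\com_{k,j}(\ba)\leq\frac{300(j+1)^{3/2}}{2^jk}\cdot a_1
\qquad\text{and}\qquad
\com_k(\ba)\leq\frac{22}{k}\cdot a_1.
\]
\end{theorem}

The following instances show that Theorem~\ref{thm:drop} is tight and that $2^jk$ is the right denominator.

\begin{proposition}\label{prop:one}
Let $k\geq1$ and $j\geq0$.
\begin{itemize}
\item[(a)] There is $\ba\in\Z^{k+1}$ with $\com_k(\ba)\geq a_1/(k+1)$.
\item[(b)] There are $n$ and $\ba\in\Z^n$ with $\com_{k,j}(\ba)\geq a_1/(4(j+1)2^jk)$.
\end{itemize}
\end{proposition}

The value $1/(k+1)$ is the worst case for $k=1$ and for $k=n-1$, but not in general. Let $t_0:=1$ and $t_{i+1}:=t_i(t_i+1)$, so that $(t_i+1)_{i\geq0}$ is Sylvester's sequence. Put $\psi(N):=\sum_{i=0}^{N-1}1/t_i$.

\begin{theorem}\label{thm:two}
For $n\geq3$, we have
\[
\com_2(\ba)\leq\frac{\psi(n-2)}{2\psi(n-2)+1}\cdot a_1.
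\]
\end{theorem}

\begin{proposition}\label{prop:two}
For every $n\geq3$, some $\ba\in\Z^n$ attains the bound in Theorem~\ref{thm:two}.
\end{proposition}

The factors for $n=3,4,5$ are $1/3$, $3/8$ and $5/13$, and their limit is about $0.3859$. The corresponding limit for $\app_2$ is about $0.2901$ \cite[Theorem 4]{KOW}. Theorem~\ref{thm:one} is proven in Section~\ref{s:main}, Theorem~\ref{thm:two} in Section~\ref{s:two}, and the propositions in Section~\ref{s:lower}.

\section{Common Supports: $m\geq2$}

With two or more rows, the number of columns needed depends on the size of the matrix.

\begin{theorem}\label{thm:general}
For each $m\geq2$, there is a constant $C_m$ with the following property. Let $\bA\in\Z^{m\times n}$ be simplicial, $0<\eps\leq1$ and $j\geq0$. Then $\com_{k,j}(\bA)\leq\eps$ for some
\[
k\leq m+C_m\cdot\frac{(j+1)^{3/2}}{2^j}\cdot\frac{(\mu+\ln\Delta)^{m-1}}{\eps^{m^2}}.
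\]
\end{theorem}

We prove this in Section~\ref{s:main}. The three families below, constructed in Section~\ref{s:lower}, account for the roles of $\mu$, $\Delta$ and $\eps$ when $j=0$.

\begin{proposition}\label{prop:general}
Let $m,q\geq2$ be integers. For each of the following statements, there is a simplicial matrix $\bA$ with $m$ rows that satisfies it.
\begin{itemize}
\item[(a)] For a given integer $h\geq1$, we have $\mu\leq h+1$, $\Delta=q^m$, and $\com_k(\bA)\geq1/q$ for all $k<(q^m-1)\binom{h+m-1}{m-1}$.
\item[(b)] For a given integer $h\geq1$, we have $\mu=1$, $\Delta=(2q^{2h})^m$, and $\com_k(\bA)\geq1/2-m/q$ for all $k<\binom{h+m-1}{m-1}$.
\item[(c)] For given integers $p,d\geq1$ with $p+d=m$ and $q^p\geq4d$, we have $\mu\leq2$, $\Delta\leq q^{4m^2}$, and $\com_k(\bA)\geq1/(q+1)$ for all $k<(q^p/(4d))^{d/2}$.
\end{itemize}
\end{proposition}

By (b), no bound in terms of $k$, $m$ and $\mu$ alone improves on the trivial error $1/2$. In (c), take $d=\lfloor m/2\rfloor$ and let $q$ grow. Since $\ln\Delta=\mathcal O_m(\ln q)$, the exponent $m^2$ in Theorem~\ref{thm:general} cannot be replaced by a number below $\frac12\lfloor m^2/4\rfloor$. For fixed accuracy, the upper and lower bounds agree.

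\begin{corollary}\label{cor:order}
Fix $m\geq2$ and $0<\eps<1/2$. For $M\geq1$ and $N\geq2^m$, the least $k$ such that $\com_k(\bA)\leq\eps$ for all simplicial matrices with $m$ rows, $\mu\leq M$ and $\Delta\leq N$ is $\Theta((M+\ln N)^{m-1})$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:general}. We always need $k\geq m$. For $M\geq2$, Proposition~\ref{prop:general}(a) with $q=2$ and $h=\lfloor M\rfloor-1$ gives $k=\Omega(M^{m-1})$. Next, fix $q$ with $1/2-m/q>\eps$. For large $N$, part (b) with the largest $h$ satisfying $(2q^{2h})^m\leq N$ gives $k=\Omega((\ln N)^{m-1})$.
\end{proof}

Theorem~\ref{thm:general} can also be applied to other cones. If several simplicial submatrices together contain all columns of $\bA$, then the semigroup of $\bA$ is the sum of their semigroups. One takes the union of their common supports, and the error vectors add.

\section{Proofs of Theorem~\ref{thm:one} and Theorem~\ref{thm:general}}\label{s:main}

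We first explain where the product $2^jk$ comes from, using exact representations with $m=1$. In each residue class modulo $a_1$ that meets the semigroup, take the smallest element and its lexicographically smallest representation. The resulting set $O\subseteq\Z^n_{\geq0}$ has at most $a_1$ elements. By an exchange argument, it is closed under decreasing entries; cf.\ \cite{DMZ,Klein}. Let $E$ be inclusion-minimal such that every vector in $O$ has at most $j$ non-zero entries outside $E$. Each $i\in E$ then lies in the support of a vector in $O$ with exactly $j$ such entries. So $O$ contains at least $2^j$ vectors whose support meets $E$ precisely in $i$. Hence $2^j|E|<a_1$, and $\com_{k,j}(\ba)=0$ whenever $2^jk\geq a_1$.

For approximations, residue classes become intervals and every exchange adds to the error. We can no longer repeat exchanges until all subsums are minimal. Instead, we make one exchange for each size of the support, and we select the common support so that this exchange always makes progress.

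Throughout this section, $\bA$ is simplicial and distances refer to $\|\cdot\|_{P(\bB)}$, also for $m=1$. Let
\[
X:=\{\bx\in\Z^n_{\geq0}: x_1=\cdots=x_m=0,\ \|\bx\|_1<\Delta\}.
\]
Any list of $\Delta$ columns has a non-empty subsum in $\bB\Z^m$, since two of its $\Delta+1$ partial sums are congruent. This subsum lies in the cone of $\bB$ and thus in $\Sg([m])$. Removing such subsums, as in \cite[Lemma 2]{KOW}, shows that
\begin{equation}\label{eq:reduce}
\text{for each }\by\in\Z^n_{\geq0}\text{ there is }\bx\in X\text{ with }\bx\leq\by\text{ and }\bA(\by-\bx)\in\Sg([m]).
\end{equation}
A \emph{$\delta$-chain} is a subset of $X$ together with a linear order $\preceq$ such that
\[
\bx\preceq\by\quad\Longrightarrow\quad\dist\bigl(\bA\by,\Sg([m]\cup\supp(\bx))\bigr)\leq\delta.
\]
Let $K(\delta)$ be the least number of $\delta$-chains that partition $X$. We first bound the size of a common support in terms of $K$, and then we bound $K$.

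\begin{theorem}[Aharoni and Fleiner \cite{AF}]\label{thm:AF}
Consider a finite hypergraph with non-empty edges, in which every vertex $C$ has a linear order $\leq_C$ on the edges containing it. There are weights $z_e\geq0$ on the edges such that $\sum_{e\ni C}z_e\leq1$ for every vertex $C$, and every edge $e$ contains a vertex $C$ with $\sum_{f\ni C,\ f\leq_Ce}z_f=1$.
\end{theorem}

Parallel edges are allowed. Indeed, one can give each edge a private vertex. If the equation holds at that vertex, then $z_e=1$ and it holds at all vertices of $e$.

\begin{lemma}\label{lem:level}
Let $\ell\geq1$ and $\delta>0$. There is $E\subseteq[n]$ with $|E|\leq3\ell^{3/2}2^{-\ell}K(\delta)$ that has the following property. Whenever $\bb\in\Sg(I)$ with $|I|\leq\ell$, there is $J\subseteq[n]$ with $|J|\leq\ell-1$ and
\[
\dist\bigl(\bb,\Sg([m]\cup E\cup J)\bigr)\leq\delta.
\]
\end{lemma}

\begin{proof}
Fix a partition of $X$ into $K:=K(\delta)$ many $\delta$-chains. By \eqref{eq:reduce}, it suffices to treat $\bb=\bA\bx$ with $\bx\in X$ and $|\supp(\bx)|=\ell$. Put $s:=\lceil\ell/2\rceil$ and $L:=\binom\ell s$. A \emph{piece} of $\bx$ arises by keeping $s$ of its non-zero entries and setting the others to zero. There are $L$ pieces, and they belong to $X$. If $\bv$ is a piece of $\bx$ and $\bu\preceq\bv$ in the chain of $\bv$, then
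\begin{equation}\label{eq:swap}
\dist\bigl(\bA\bx,\Sg([m]\cup\supp(\bu)\cup\supp(\bx-\bv))\bigr)\leq\delta.
\end{equation}
Suppose that two distinct pieces $\bu\preceq\bv$ of $\bx$ share a chain. Their supports are different and have equal size. So $\supp(\bu)\cup\supp(\bx-\bv)$ is a proper subset of $\supp(\bx)$ and can serve as $J$, whatever $E$ is.

Let $Y$ be the set of remaining vectors $\bx$. Their pieces lie in $L$ different chains. Write $\bx\sim C$ if $\bx\in Y$ has a piece in the chain $C$, and denote that piece by $\bx^C$. Form a hypergraph whose vertices are the chains, with one edge $\{C:\bx\sim C\}$ for each $\bx\in Y$. The vertex $C$ orders its edges by the position of $\bx^C$ in $C$, with ties broken arbitrarily. Let $(z_{\by})_{\by\in Y}$ be the weights from Theorem~\ref{thm:AF}. Summing the vertex constraints gives $\sum_{\by}z_{\by}\leq K/L$.

We transfer these weights to the columns by setting
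\[
p_i:=\frac1s\sum_{\by\in Y:\ i\in\supp(\by)}z_{\by}.
\qquad\text{Then}\qquad
\sum_{i=1}^np_i=\frac\ell s\sum_{\by\in Y}z_{\by}\leq\frac{2K}L.
\]
Call $C$ \emph{tight} if $\sum_{\by\sim C}z_{\by}=1$. For a tight chain, let $U_C$ be the union of the sets $\supp(\by^C)$ over all $\by\sim C$ with $z_{\by}>0$. Each such $\by$ contributes $z_{\by}/s$ to at least $s$ indices of $U_C$. Therefore $\sum_{i\in U_C}p_i\geq1$.

We round by the alteration method; cf.\ \cite{AS}. Select each index $i$ independently with probability $1-L^{-p_i}\leq p_i\ln L$. A set $U_C$ is missed with probability at most $1/L$. For each missed set, add one of its elements. Taking expectations, we find a set $E$ that meets $U_C$ for all tight $C$ and satisfies
\[
|E|\leq(2\ln L+1)\frac KL\leq3\ell^{3/2}2^{-\ell}K.
\]
Here we used $L\geq2^\ell/(2\sqrt\ell)$, and $L\leq2^{\ell-1}$, which gives $2\ln L+1\leq3\ell/2$.

Now let $\bx\in Y$, and let $C$ be the vertex that Theorem~\ref{thm:AF} provides for its edge. Then $C$ is tight, and every $\by\sim C$ with $z_{\by}>0$ satisfies $\by^C\preceq\bx^C$. For one such $\by$, the set $E$ meets $\supp(\by^C)$. Apply \eqref{eq:swap} with $\bu=\by^C$ and $\bv=\bx^C$. The set
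\[
J:=\bigl(\supp(\by^C)\setminus E\bigr)\cup\supp(\bx-\bx^C)
\]
has at most $(s-1)+(\ell-s)=\ell-1$ elements.
\end{proof}

The factor $2^{-\ell}$ allows us to treat all sizes of the support together.

\begin{lemma}\label{lem:all}
Let $j\geq0$ and $\delta_1,\delta_2,\ldots>0$. There is a set $D$ with $[m]\subseteq D\subseteq[n]$ and
\[
|D|\leq m+\frac{3(j+1)^{3/2}}{2^j}\sum_{i\geq1}\frac{i^{3/2}}{2^i}K(\delta_i)
\]
such that each $\bb\in\Sg([n])$ is within $\sum_i\delta_i$ of $\Sg(D\cup J)$ for some $J$ with $|J|\leq j$.
\end{lemma}

\begin{proof}
We may assume $j<n$. For $1\leq i\leq n-j$, let $E_i$ be the set from Lemma~\ref{lem:level} with $\ell=j+i$ and $\delta=\delta_i$. Put $D:=[m]\cup\bigcup_iE_i$. The bound on $|D|$ follows from $j+i\leq(j+1)i$.

Start with $\bb_n:=\bb$ and $J_n:=[n]$. Suppose that $\ell>j$, $\bb_\ell\in\Sg(D\cup J_\ell)$ and $|J_\ell|\leq\ell$. Write $\bb_\ell$ as the sum of an element of $\Sg(D)$ and an element of $\Sg(J_\ell)$, and apply Lemma~\ref{lem:level} to the second summand. We obtain $J_{\ell-1}$ of size at most $\ell-1$ and $\bb_{\ell-1}\in\Sg(D\cup J_{\ell-1})$ within $\delta_{\ell-j}$ of $\bb_\ell$. The vector $\bb_j$ is the required approximation.
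\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For an integer $q\geq1$, group the vectors $\bx\in X$ by the interval $[r/q,(r+1)/q)$ that contains the fractional part of $\ba^\top\bx/a_1$. Order each group by $\ba^\top\bx$, with ties broken arbitrarily. If $\bx\preceq\by$, then $\ba^\top(\by-\bx)/a_1$ is within $1/q$ of a non-negative integer. So the groups are $(1/q)$-chains, and $K(\delta)\leq\lceil1/\delta\rceil$.

Let $\eps:=300(j+1)^{3/2}/(2^jk)$. If $\eps\geq1/2$, take $D=\{1\}$. Otherwise, apply Lemma~\ref{lem:all} with $\delta_i:=\eps/(i(i+1))$. These numbers sum to $\eps$. As $1/\delta_i\geq4$, we have $K(\delta_i)\leq5/(4\delta_i)$. The series $\sum_{i\geq1}i^r2^{-i}$ equals $6$, $26$ and $150$ for $r=2,3,4$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\geq1}\frac{i^{5/2}+i^{7/2}}{2^i}\leq\sqrt{6\cdot26}+\sqrt{26\cdot150}<75.
\]
Hence $|D|-1\leq3\cdot\frac54\cdot75\cdot k/300<k$, so $|D|\leq k$. This proves the first bound, with $1\in D$.

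For the second bound, use the chains above with $q:=\lceil5k/6\rceil$. From each chain, take the first vector with at most one non-zero entry, if there is one. Let $E$ be the union of their supports. One of these vectors is $\bm0$, so $|E|\leq q-1$. By \eqref{eq:reduce}, every non-negative integer multiple of a column is within $1/q$ of $\Sg(\{1\}\cup E)$.

Let $D$ be the set from the first bound for the parameters $k':=\lceil k/6\rceil$ and $j=15$. Its error is at most $300\cdot64/(2^{15}k')<0.6/k'$. We have $|D\cup E|\leq k'+q-1\leq k$. After replacing the multiples of the at most $15$ additional columns, the error of $D\cup E$ is at most
\[
\frac{0.6}{k'}+\frac{15}q\leq\frac{3.6+18}k<\frac{22}k.\qedhere
\]
\end{proof}

Now let $m\geq2$ and $\bar{\bA}:=\bB^{-1}\bA$. The entries of $\bar{\bA}$ lie in $[0,\mu]$. Chains built from unit cells, as in \cite[Lemma 3]{KOW}, would give a bound on $K$ that is polynomial in $\Delta$. To use a geometric grid instead, we shrink the large coordinates of a semigroup element by a fixed factor while nearly preserving its residue.

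Fix an integer $q\geq1$, put $Q:=q^m$, and divide $[0,1)^m$ into $Q$ half-open cubes of side $1/q$. The \emph{cube of} a vector is the one containing its fractional part.

\begin{lemma}\label{lem:shrink}
For each $\bx\in X$, there is an integer vector $\bx'$ with $\bm0\leq\bx'\leq\bx$ such that every entry of $\bar{\bA}(\bx-\bx')$ is within $1/q$ of an integer and
\[
\bar{\bA}(\bx-\bx')\geq\tfrac1Q\bar{\bA}\bx-m\mu\one.
\]
\end{lemma}

\begin{proof}
We construct integer vectors $\bx=\br^0\geq\br^1\geq\cdots\geq\br^Q\geq\bm0$ with
\[
\bar{\bA}\br^i\geq\bigl(1-\tfrac iQ\bigr)\bar{\bA}\bx
\qquad\text{and}\qquad
\bar{\bA}(\br^i-\br^{i+1})\geq\tfrac1Q\bar{\bA}\bx-m\mu\one.
\]
Given $\br^i$ with $i<Q$, the polytope $\{\by:\bm0\leq\by\leq\br^i,\ \bar{\bA}\by=\bar{\bA}\br^i/(Q-i)\}$ is non-empty. A vertex $\by$ has at most $m$ fractional entries, so $\bar{\bA}\by-m\mu\one\leq\bar{\bA}\lfloor\by\rfloor\leq\bar{\bA}\by$. Thus $\br^{i+1}:=\br^i-\lfloor\by\rfloor$ maintains both conditions. Among the $Q+1$ vectors $\bar{\bA}\br^i$, two have the same cube, say those with indices $i<i'$. Then $\bx':=\bx-\br^i+\br^{i'}$ is as required.
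\end{proof}

\begin{lemma}\label{lem:chains}
For $m\geq2$, we have $K(2/q)\leq q^{m^2}\bigl(3m(\mu+\ln\Delta)\bigr)^{m-1}$.
\end{lemma}

\begin{proof}
Put $H:=\lceil2mQ\mu\rceil$ and $\theta:=e^{1/(2Q)}$. Consider the \emph{short} intervals $[h,h+1)$ for integers $0\leq h<H$ and the \emph{long} intervals $[H\theta^h,H\theta^{h+1})$ for integers $0\leq h<\lceil2Q\ln\Delta\rceil$. They are disjoint and cover $[0,\mu\Delta)$, which contains all entries of $\bar{\bA}\bx$ for $\bx\in X$. Their number is at most
\[
2mQ\mu+2Q\ln\Delta+2\leq3mQ(\mu+\ln\Delta).
\]
Group the vectors $\bx\in X$ by the cube of $\bar{\bA}\bx$ and by the intervals containing its first $m-1$ entries. The number of groups is at most the claimed bound. Order each group by the last entry of $\bar{\bA}\bx$, with ties broken arbitrarily. We show that each group is a $(2/q)$-chain.

Let $\bx\preceq\by$, and take $\bx'$ from Lemma~\ref{lem:shrink}. Write $\bu:=\bar{\bA}\bx$, $\bu':=\bar{\bA}\bx'$ and $\bv:=\bar{\bA}\by$, so that $\bu'\leq\bu$. As $\bu$ and $\bv$ have the same cube, each entry of $\bv-\bu'$ is within $2/q$ of an integer. We claim that $v_c-u'_c>-1/q$ for all $c\in[m]$.

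For $c=m$, this follows from $u'_m\leq u_m\leq v_m$. Let $c<m$. If $u_c$ and $v_c$ share a short interval, then they have the same integer part, and so $|u_c-v_c|<1/q$. If they share a long interval, then $m\mu\leq u_c/(2Q)$, and Lemma~\ref{lem:shrink} gives
\[
u'_c\leq\Bigl(1-\frac1{2Q}\Bigr)u_c\leq\frac{u_c}\theta<v_c.
\]
This proves the claim. Hence there is $\bw\in\Z^m_{\geq0}$ with $\|\bv-\bu'-\bw\|_\infty\leq2/q$. The vector $\bA\bx'+\bB\bw$ lies in $\Sg([m]\cup\supp(\bx))$ and is within $2/q$ of $\bA\by$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $q_i:=\lceil2i(i+1)/\eps\rceil\leq5i^2/\eps$ and $\delta_i:=2/q_i$. Then $\sum_i\delta_i\leq\eps$. Lemmas~\ref{lem:all} and~\ref{lem:chains} give the statement with
\[
C_m:=3\cdot5^{m^2}(3m)^{m-1}\sum_{i\geq1}i^{2m^2+3/2}\,2^{-i}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{s:two}

The idea of treating residues as knapsack profits is taken from the proof of \cite[Theorem 4]{KOW}. We need the following form of a result of Kohli and Krishnamurti \cite{KK}, which is \cite[Theorem 7]{KOW}; see also \cite{CGZ}.

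\begin{theorem}\label{thm:KK}
Let $r_1,\ldots,r_N>0$, and let $s_1,\ldots,s_N$ be positive integers. If $\bx\in\Z^N_{\geq0}$ satisfies $\sum_ix_i/(s_i+1)<1$, then $\sum_ir_ix_i\leq\psi(N)\max_is_ir_i$.
\end{theorem}

Rescale so that $a_1=1$, and put
\[
\psi:=\psi(n-2),\qquad\eps:=\frac\psi{2\psi+1},\qquad\rho:=1-2\eps=\frac\eps\psi.
\]
Then $\rho\leq1/3\leq\eps<1/2$. Call $b\in\Sg([n])$ \emph{critical} if $\dist(b,\Z)>\eps$. The first column approximates all other elements, so we may assume that a critical element exists. Let $b_0=\sum_ix_ia_i$, with $\bx\in\Z^n_{\geq0}$, be the smallest one.

Choose $\sigma\in\{-1,1\}$ and numbers $r_i\in[-1/2,1/2]$ with $r_i\equiv\sigma a_i\pmod1$ such that $\sum_ix_ir_i\geq0$. Since $b_0$ is critical, this sum exceeds $\eps$. Let
\[
I:=\{i\geq2:x_i>0,\ r_i>0\},\qquad s_i:=\lfloor b_0/a_i\rfloor\geq1\quad(i\in I).
\]

\textbf{Case 1:} Some $i\in I$ satisfies $s_ir_i\geq\rho$. Let $\lambda\leq s_i$ be the least positive integer with $\lambda r_i\geq\rho$. If $\lambda=1$, then $\lambda r_i\leq1/2$. Otherwise, $\lambda r_i<2\rho$. In both cases, $\lambda r_i\in[1-2\eps,2\eps]$.

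Let $b$ be critical. The fractional part of $\sigma b$ lies in $(\eps,1-\eps)$, so it is within $\eps$ of $\lambda r_i$. Also $b\geq b_0\geq\lambda a_i$. Hence $b-\lambda a_i$ is within $\eps$ of a non-negative integer, and $D=\{1,i\}$ has error at most $\eps$.

\textbf{Case 2:} All $i\in I$ satisfy $s_ir_i<\rho$. We have $\sum_{i\in I}x_i/(s_i+1)<\sum_{i\in I}x_ia_i/b_0\leq1$. Theorem~\ref{thm:KK} gives
\[
\psi\rho=\eps<\sum_{i\in I}r_ix_i<\psi(|I|)\rho.
\]
Therefore $|I|=n-1$, and $0<r_i<\rho$ for all $i\geq2$. Choose $l\geq2$ that maximizes $r_l/a_l$. For any $b=\sum_iy_ia_i$ with $\by\in\Z^n_{\geq0}$, put $R:=\sum_{i\geq2}y_ir_i$ and $\lambda:=\lfloor R/r_l\rfloor$. Then $\lambda a_l\leq Ra_l/r_l\leq b$. Moreover, $\sigma(b-\lambda a_l)$ is congruent modulo $1$ to $R-\lambda r_l\in[0,\rho)$. So $D=\{1,l\}$ has error at most $\rho\leq\eps$. \qed

\section{Instances that Require Large Common Supports}\label{s:lower}

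It remains to prove Propositions~\ref{prop:one}, \ref{prop:two} and~\ref{prop:general}. For Proposition~\ref{prop:one}(b), we take $k+1$ copies of the binary construction in \cite[Proposition 1]{KOW} and use a strictly convex term to prevent them from mixing.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
(a) In $\ba=(k+1,\ldots,2k+1)$, no entry is generated by the others. Hence $\com_k(\ba)\geq1=a_1/(k+1)$.

(b) Put $\ell:=j+1$, $a_1:=2^\ell(\ell k+1)$ and $W:=\ell k^2+1$. The other entries of $\ba$ are
\[
c_{i,g}:=(W+g^2)a_1+2^\ell g+2^i\qquad(0\leq i<\ell,\ 0\leq g\leq k).
\]
A common support of size at most $k$ contains none of $c_{0,g},\ldots,c_{\ell-1,g}$ for some $g$. Consider any representation of
\[
b:=\sum_{i=0}^{\ell-1}c_{i,g}=\ell(W+g^2)a_1+2^\ell\ell g+2^\ell-1.
\]
As $b<(\ell+1)Wa_1$, it has at most $\ell$ summands other than $a_1$, counted with multiplicity. Their terms $2^i$ add up to $2^\ell-1$ modulo $2^\ell$. A sum of $r$ powers of two has at most $r$ ones in its binary expansion, with equality only if the powers are distinct. So these summands are $c_{0,g_0},\ldots,c_{\ell-1,g_{\ell-1}}$ for some $g_i$.

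Now divide by $a_1$ with remainder. Since $2^\ell\sum_ig_i+2^\ell-1<a_1$, we obtain $\sum_ig_i=\ell g$ and $\sum_ig_i^2\leq\ell g^2$. Thus $\sum_i(g_i-g)^2\leq0$, and all $g_i$ equal $g$. Every representation of $b$ therefore uses $j+1$ columns outside the common support. The error is at least $1$, and $a_1\leq4(j+1)2^jk$.
\end{proof}

The next instance adds one large entry to a Sylvester-type construction; cf.\ \cite{KK} and \cite[Proposition 2]{KOW}.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $N:=n-2$ and $W:=4t_N$, and define $\eps,\rho$ as in Section~\ref{s:two}. By scaling, it suffices to give a rational instance. Its entries are
\[
1,\qquad c_i:=\frac W{t_i+1}+\frac\rho{t_i}\quad(0\leq i<N),\qquad c:=W-1-\eps.
\]
The recursion gives $t_N=\prod_{i<N}(t_i+1)$ and $\sum_{i<N}1/(t_i+1)=1-1/t_N$. So each $W/(t_i+1)$ is an integer of size at least $4$, and $b:=\sum_ic_i=W-4+\eps$.

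If the entry $1$ is not selected, then the right-hand side $1$ has error $1$. If $1$ and $c$ are selected, then every generated number is an integer or at least $c>b+1$. So $b$ has error $\eps$. Finally, suppose that $1$ and $c_i$ are selected. Combinations with more than $t_i$ copies of $c_i$ exceed $W>c+1$. All other combinations have fractional part in $[0,\rho]=[0,1-2\eps]$. Since $c$ has fractional part $1-\eps$, its error is at least $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
In each part, we describe the columns of $\bar{\bA}=\bB^{-1}\bA$ other than the unit vectors. Multiplying $\bar{\bA}$ by a common denominator $G$ gives an integer matrix with $\Delta=G^m$. We show that omitting any one of the described columns causes the stated error in the $\ell_\infty$-norm.

(a) Take the columns $\bz+\br/q$, where $\br\in\{0,\ldots,q-1\}^m\setminus\{\bm0\}$ and $\bz\in\Z^m_{\geq0}$ with $\one^\top\bz=h$. Here $G=q$. The function $\bv\mapsto\sum_c\lfloor v_c\rfloor$ is superadditive. It equals $h$ on these columns and $1$ on the unit vectors. A non-integral sum of at least two columns therefore has value at least $h+1$. So none of the described columns is generated by the others, and omitting one causes an error of at least $1/q$.

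(b) For $\bz\in\Z^m_{\geq0}$ with $\one^\top\bz=h$, define
\[
\bb_{\bz}:=\bigl(q^{h+z_1}-\tfrac12,\ q^{z_2},\ldots,q^{z_m}\bigr)^\top,\qquad\bar{\ba}_{\bz}:=q^{-h-z_1}\bb_{\bz}.
\]
The columns $\bar{\ba}_{\bz}$ lie in $[0,1]^m$, and $G=2q^{2h}$ is a common denominator. Omit $\bar{\ba}_{\bz}$, and suppose that $\bv=\bw+\sum_{\by\neq\bz}x_{\by}\bar{\ba}_{\by}$ is within distance $1$ of $\bb_{\bz}$, where $\bw$ and the $x_{\by}$ are non-negative and integral. With $\lambda_{\by}:=x_{\by}q^{-h-y_1}$, we get
\[
\sum_{\by\neq\bz}\lambda_{\by}\bb_{\by}\leq\bb_{\bz}+\one\leq2\bb_{\bz}.
\]
If $y_c>z_c$, then entry $c$ of $\bb_{\by}$ is at least $q$ times entry $c$ of $\bb_{\bz}$. So the $\lambda_{\by}$ with $y_c>z_c$ sum to at most $2/q$. Every $\by\neq\bz$ has such a coordinate $c$, and thus $\sum_{\by}\lambda_{\by}\leq2m/q$. Now $v_1\equiv-\frac12\sum_{\by}\lambda_{\by}\pmod1$ is within $m/q$ of an integer. The first entry of $\bb_{\bz}$ has fractional part $1/2$, so the error is at least $1/2-m/q$.

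(c) Put $\eps:=1/(q+1)$ and
\[
h:=\bigl\lfloor\sqrt{q^p/(4d)}\bigr\rfloor,\qquad F:=2dh^2\leq q^p/2,\qquad T:=\eps q^p,\qquad P:=3q^{2p}.
\]
From $q+1\leq q^{2p}$ and $q^p+2q+2\leq4q^p$, we obtain
\begin{equation}\label{eq:P}
1+F(T+2)\leq\eps\Bigl(q+1+\frac{q^p}2(q^p+2q+2)\Bigr)\leq\eps P.
\end{equation}
Let $\bm g:=(1,q^{-1},\ldots,q^{1-p})^\top$, and let $\bm e_1$ be the first unit vector of $\R^p$. For $\bz\in\{0,\ldots,h\}^d$, define
\[
f(\bz):=F-\|h\one-\bz\|_2^2\in[F/2,F],\qquad
\bar{\ba}_{\bz}:=\begin{pmatrix}\bm e_1+f(\bz)\bm g/P\\ \bz/h\end{pmatrix}.
\]
There are $(h+1)^d\geq(q^p/(4d))^{d/2}$ such columns. We have $\mu\leq2$, and $G=hPq^{p-1}\leq q^{4m}$ is a common denominator.

Fix $\bz$, and put $\bm\beta:=2(h\one-\bz)\geq\bm0$ and $\alpha:=f(\bz)-\bm\beta^\top\bz-1$. Then $\alpha=dh^2+\|\bz\|_2^2-1\in[0,F]$ and $h\bm\beta^\top\one\leq F$. Every index $\by\neq\bz$ satisfies
\[
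f(\by)=f(\bz)+\bm\beta^\top(\by-\bz)-\|\by-\bz\|_2^2\leq\alpha+\bm\beta^\top\by.
\]
Omit $\bar{\ba}_{\bz}$, and consider $\bb:=N\bar{\ba}_{\bz}$ with $N:=\lfloor TP/f(\bz)\rfloor\geq2\eps P-1$. Suppose that $\bv=\bw+\sum_{\by\neq\bz}x_{\by}\bar{\ba}_{\by}$, with $\bw$ and the $x_{\by}$ non-negative and integral, is within distance $1$ of $\bb$. The first coordinate gives $\sum_{\by}x_{\by}\leq N+T+1$. The last $d$ coordinates give $\sum_{\by}x_{\by}\by\leq N\bz+h\one$. Together with \eqref{eq:P}, this yields
\begin{align*}
\sum_{\by}x_{\by}f(\by)&\leq\alpha(N+T+1)+\bm\beta^\top(N\bz+h\one)\\
&\leq Nf(\bz)-N+F(T+2)\leq Nf(\bz)-\eps P.
\end{align*}
Hence $\tau:=\bigl(Nf(\bz)-\sum_{\by}x_{\by}f(\by)\bigr)/P$ lies in $[\eps,T]=[\eps,\eps q^p]$. Choose $i\in\{0,\ldots,p-1\}$ with $\tau q^{-i}\in[\eps,\eps q]=[\eps,1-\eps]$. Entry $i+1$ of $\bb-\bv$ is congruent to $\tau q^{-i}$ modulo $1$. Its absolute value is therefore at least $\eps$.
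\end{proof}

\end{document}
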